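\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sch}{\mathbf{S}}
\newcommand{\MC}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cx}{\leqslant_{\mathrm{cx}}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
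\numberwithin{equation}{section}

\begin{document}
\title{A Sharp Information Bound for Martingale Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filtered martingale estimates a hidden random variable from noisy observations. We let the observation noise follow the conditional covariance of the hidden variable, and then resample from the filter. For every centred probability measure on $\R^d$ and every $\rho\in[0,1)$, this yields an exchangeable pair $(X,Y)$ with that marginal, with $\E[Y\mid X]=\rho X$, and with mutual information at most $-\frac d2\log(1-\rho^2)$, the value for a Gaussian pair. In martingale transport, it follows that any two convexly ordered measures have a martingale coupling obeying this bound once the first is contracted by the factor $\rho$. Among square-integrable measures, only Gaussians require the full amount. In classical transport, it follows that a coupling with information $R$ can retain the fraction $\sqrt{1-\e^{-2R/d}}$ of the maximal covariance, whatever the marginals. This gives a bound on the error of entropic regularisation that is sharp at every noise level. The functional Blaschke--Santal\'o inequality appears as the limit $\rho\to1$. Finally, the least information of a martingale coupling is shown to be the exponential rate at which product measures must be sampled for their convex order to be restored at vanishing cost.
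\end{abstract}

\noindent{\bf AMS2020}: 49Q22, 60E15, 60G35, 60G42, 52A40, 94A17.

\section{Introduction}

Information-based martingale optimal transport (IB-MOT), proposed by Kassis and Macrina \cite{KM}, selects a martingale coupling of two convexly ordered measures by a filtering criterion. The terminal variable is observed in noise, its running estimate is a filtered arcade martingale (FAM, see \cite{KMarc}), and the selected coupling is the one under which this estimate performs worst. We start from two observations in \cite{KM}. First, the independent coupling would always be selected if the martingale condition were dropped. Thus IB-MOT looks for a martingale coupling in which the initial variable reveals little about the terminal one. Second, samples from convexly ordered measures are generally not in convex order and have to be repaired. Both observations lead to the same question: how much information does the martingale condition force a coupling to carry?

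The answer can be infinite, as it is for two equal atomless measures. So the convex order must be given a margin, and we provide one by contracting the first measure towards its mean by a factor $\rho<1$. Write $\mu^\rho$ for the contracted measure. We prove that, for all $\mu\cx\nu$ on $\R^d$,
\begin{equation}\label{main}
\min_{\pi\in\mathcal M(\mu^\rho,\nu)}\KL(\pi\mid\mu^\rho\otimes\nu)\ \leqslant\ \frac d2\log\frac1{1-\rho^2}.
\end{equation}
Only first moments are needed. Among square-integrable measures and for $\rho>0$, equality holds exactly when $\mu=\nu$ is a non-degenerate Gaussian measure.

The bound comes from Theorem \ref{mehler}, which equips an arbitrary probability measure with a substitute for the Gaussian Mehler kernel. Section \ref{formulation} proves that theorem, the inequality (\ref{main}) with its equality case, and a sharp bound on the effect of the martingale condition on the value of IB-MOT. Section \ref{classical} shows that Gaussian measures are also the worst case for information-constrained and entropic optimal transport, with any number of marginals, and that the functional Blaschke--Santal\'o inequality is a limiting case. Section \ref{empirical} treats the sampling problem.

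We use the following notation.
\begin{enumerate}
\item $\mathcal P_r(\R^d)$ denotes the probability measures with finite $r$th moment. A measure is centred if its mean is zero. For centred $X\sim\mu$, the law of $\rho X$ is $\mu^\rho$. Centring is no restriction in (\ref{main}).
\item $\Pi(\mu_1,\ldots,\mu_k)$ denotes the couplings of $\mu_1,\ldots,\mu_k$, and $\mathcal M(\mu,\nu)\subseteq\Pi(\mu,\nu)$ the laws of pairs with $\E[X_1\mid X_0]=X_0$. By Strassen's theorem \cite{Strassen}, $\mathcal M(\mu,\nu)$ is non-empty exactly when $\mu\cx\nu$.
\item For $k\geqslant2$ and $\rho\in[0,1)$,
\begin{equation}
\ell_k(\rho)=-\tfrac12\log\big[(1-\rho)^{k-1}(1+(k-1)\rho)\big],
\end{equation}
and $\ell(\rho)=\ell_2(\rho)=-\frac12\log(1-\rho^2)$. Logarithms are natural.
\end{enumerate}

\begin{defn}
The information of a coupling $\pi\in\Pi(\mu_1,\ldots,\mu_k)$ is the Kullback--Leibler divergence $\I(\pi)=\KL(\pi\mid\mu_1\otimes\cdots\otimes\mu_k)$. For $\mu,\nu\in\mathcal P_1(\R^d)$, we set
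\begin{equation}
\Sch(\mu,\nu)=\inf_{\pi\in\mathcal M(\mu,\nu)}\I(\pi).
\end{equation}
\end{defn}

For $k=2$, the information is the mutual information, also written $\I(X;Y)$. We use the standard properties of the divergence freely: convexity, weak lower semicontinuity, the chain rule and the data processing inequality. Since $\mathcal M(\mu,\nu)$ is weakly compact, $\Sch(\mu,\nu)$ is attained whenever $\mu\cx\nu$. We also use the variational bound
\begin{equation}\label{gibbs}
\KL(\pi\mid\eta)\geqslant\int\log g\rd\pi
\qquad\text{if } g\geqslant0,\ \int g\rd\eta\leqslant1,\ \log g\in L^1(\pi),
\end{equation}
and the following result of Csisz\'ar \cite{Csiszar}.

\begin{prop}\label{csiszar}
If $\pi$ minimises $\KL(\cdot\mid\eta)$ over a convex set of probability measures, with finite value, then $\KL(\bar\pi\mid\eta)\geqslant\KL(\bar\pi\mid\pi)+\KL(\pi\mid\eta)$ for every $\bar\pi$ in that set.
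\end{prop}

\section{Analogy with several noisy transports}\label{analogy}

Entropic regularisation adds noise to quadratic optimal transport by minimising
\begin{equation}\label{Keps}
\K_\ee(\pi)=\int|x-y|^2\rd\pi(x,y)+\ee\,\I(\pi)
\end{equation}
over $\Pi(\mu,\nu)$. Genevay et al.\ \cite{Genevay} bounded the resulting error for compactly supported measures. Carlier, Pegon and Tamanini \cite{CPT} and Eckstein and Nutz \cite{EN} obtained the leading term $\frac d2\ee\log(1/\ee)$, with remainders that depend on the marginals. The latter work uses martingale couplings to cancel first-order errors.

One may instead impose a constraint $\I(\pi)\leqslant R$. When one marginal is Gaussian, Bai, Wu and \"Ozg\"ur \cite{BWO} bound the constrained cost in terms of the differential entropy of the other. Zou,  Chen, \"Ozg\"ur and Wang \cite{ZCOW} prove a Gaussian extremal inequality for the constrained problem when the two marginals coincide. These are the closest results to Theorem \ref{ot} that we know of. Comparisons of transport costs with differential entropies belong to the theory of the Blaschke--Santal\'o inequality, see Fathi \cite{Fathi}, Nakamura and Tsuji \cite{NT}, and Courtade and Wang \cite{CW}. Theorem \ref{ot} compares the constrained problem directly with the unconstrained one, so it also applies to discrete and singular measures.

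In the martingale setting, the minimiser of $\Sch(\mu,\nu)$ is the martingale Schr\"odinger bridge of Nutz and Wiesel \cite{NW}. Backhoff, Beiglb\"ock, Bifronte and Ley \cite{BBBL} study it on $\R^d$ and connect it with filtering. In that theory the finiteness of $\Sch(\mu,\nu)$ is a hypothesis.

For Gaussian measures, these problems are solved by the Mehler coupling $Y=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent copy of $X$. It preserves the marginal, has linear regression, and has information $d\,\ell(\rho)$. There are three natural ways to imitate it for a general centred measure.
\begin{enumerate}
\item Keep $X$ with probability $\rho$ and redraw it otherwise. The regression is linear, but the information is infinite for atomless measures.
\item Observe $X$ in Gaussian noise of a fixed size, as a FAM does, and draw $Y$ from the posterior. The regression is in general not linear.
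\item Observe $X$ in Gaussian noise whose covariance follows the posterior covariance, and draw $Y$ from the posterior.
\end{enumerate}

We take the third route. The filter is Eldan's stochastic localisation with its original normalisation \cite{Eldan13}, and it resembles the feedback scheme of Schalkwijk and Kailath \cite{SK}. Resampling from a localisation, and the variance estimate in Step 2 below, are found in Chen and Eldan \cite{CE}. The information collected by a localisation is studied in \cite{Eldan20} and \cite{EAM}. Bounding $\I(X;Y)$ by that quantity gives only $-\frac d2\log(1-\rho)$, which has the wrong order for small $\rho$. The sharp bound comes from Step 3, where we follow the joint posterior of the copies and subtract the information that they share with the observations.

\section{Formulation of the bound and properties}\label{formulation}

We begin with finitely many points $x_1,\ldots,x_N\in\R^d$, not necessarily distinct, and probabilities $\nu_i>0$ with $\sum_i\nu_ix_i=0$. Fix $\delta>0$. For a probability vector $p$, let
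\begin{equation}
\begin{aligned}
m(p)&=\sum_ip(i)x_i, & \Sigma(p)&=\sum_ip(i)(x_i-m(p))(x_i-m(p))^\top,\\
A(p)&=(\Sigma(p)+\delta\,\Id)^{-1/2}, & \xi_i(p)&=A(p)(x_i-m(p)).
\end{aligned}
\end{equation}
Let $(W_t)$ be a standard Brownian motion in $\R^d$, with augmented natural filtration $(\F_t)$.

\begin{defn}
The normalised filter is the process $(p_t)$ of probability vectors given by
\begin{equation}\label{filter}
\mathrm dp_t(i)=p_t(i)\,\xi_i(p_t)\cdot\mathrm dW_t,\qquad p_0(i)=\nu_i.
\end{equation}
We write $M_t,\Sigma_t,A_t,\xi_t(i)$ for $m(p_t),\Sigma(p_t),A(p_t),\xi_i(p_t)$.
\end{defn}

A strictly positive, $(\F_t)$-adapted solution exists. To see this, solve
\[
\mathrm du_t(i)=\xi_i(p_t)\cdot\mathrm dW_t-\tfrac12|\xi_i(p_t)|^2\rd t,\qquad
p_t(i)=\frac{\e^{u_t(i)}}{\sum_j\e^{u_t(j)}},
\]
with $u_0(i)=\log\nu_i$. The coefficients are bounded and Lipschitz in $u$. Since $\sum_ip(i)\xi_i(p)=0$, It\^o's formula shows that $\sum_j\e^{u_t(j)}$ stays equal to one, and (\ref{filter}) follows.

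\begin{rem}
Eq.\ (\ref{filter}) is the filtering equation for a signal $X$ observed through $\mathrm dI_t=X\rd t+(\Sigma_t+\delta\,\Id)^{1/2}\rd B_t$, with innovations process $(W_t)$. If $A$ is replaced by the identity, then $(M_t)$ is, up to a deterministic change of time, the FAM of the randomised Brownian bridge in \cite{KM} started from a constant. The proofs use only (\ref{filter}).
\end{rem}

\begin{prop}\label{finite}
Let $k\geqslant2$, $\rho\in[0,1)$ and $T=-\log(1-\rho)$. Given $\F_T$, draw indices $J_1,\ldots,J_k$ independently from $p_T$. Then $(J_1,\ldots,J_k)$ is exchangeable, each index has law $(\nu_i)$, and the following hold.
\begin{enumerate}
\item $\E\big|\E[x_{J_2}\mid J_1]-\rho x_{J_1}\big|\leqslant\frac12\sqrt{d\delta}$.
\item $0\leqslant\cov[f(J_1),f(J_2)]\leqslant\rho\var[f(J_1)]$ for every real function $f$.
\item The law of $(J_1,\ldots,J_k)$ has information at most $d\,\ell_k(\rho)$.
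\end{enumerate}
\end{prop}

\begin{proof}
Exchangeability is clear, and the marginals are $\E[p_T(i)]=\nu_i$. We shall use that
\begin{equation}\label{white}
\sum_ip_t(i)\xi_t(i)=0,\qquad
\sum_ip_t(i)\xi_t(i)\xi_t(i)^\top=A_t\Sigma_tA_t\leqslant\Id.
\end{equation}

\emph{Step 1: the regression.} By (\ref{filter}), $\mathrm dM_t=\Sigma_tA_t\rd W_t$. Since $\Sigma_tA_t^2=\Id-\delta A_t^2$, the process $p_t(i)(x_i-M_t)$ has drift
\[
-p_t(i)\Sigma_tA_t\xi_t(i)=-p_t(i)(x_i-M_t)+\delta\,p_t(i)A_t^2(x_i-M_t).
\]
All coefficients are bounded and $M_0=0$. Taking expectations and solving the resulting linear equation gives
\[
\E[p_T(i)(x_i-M_T)]=\e^{-T}\nu_ix_i+e_i,
\]
where
\[
e_i=\delta\int_0^T\e^{t-T}\,\E\big[p_t(i)A_t^2(x_i-M_t)\big]\rd t.
\]
Hence $\E[x_{J_2}\mathbf 1_{\{J_1=i\}}]=\E[p_T(i)M_T]=\rho\nu_ix_i-e_i$, and the left-hand side of the first claim equals $\sum_i|e_i|$. By the Cauchy--Schwarz inequality and $\lambda/(\lambda+\delta)^2\leqslant1/(4\delta)$ for $\lambda\geqslant0$,
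\[
\delta\sum_ip_t(i)\,|A_t^2(x_i-M_t)|\leqslant\delta\sqrt{\tr(\Sigma_tA_t^4)}\leqslant\tfrac12\sqrt{d\delta}.
\]
This proves the first claim.

\emph{Step 2: the correlations.} Write $p_t(f)=\sum_ip_t(i)f(i)$ and $V_t(f)=p_t(f^2)-p_t(f)^2$. The drift of $V_t(f)$ is
\[
-\Big|\sum_ip_t(i)\big(f(i)-p_t(f)\big)\xi_t(i)\Big|^2\geqslant-V_t(f),
\]
by (\ref{white}) and the Cauchy--Schwarz inequality. So $\e^tV_t(f)$ is a submartingale on $[0,T]$. Put $\rho_t=1-\e^{-(T-t)}$, so that $\rho_0=\rho$ and $\rho_T=0$. Then
\begin{equation}\label{condcov}
\begin{aligned}
\cov[f(J_1),f(J_2)\mid\F_t]&=\var[p_T(f)\mid\F_t]\\
&=V_t(f)-\E[V_T(f)\mid\F_t]\leqslant\rho_tV_t(f).
\end{aligned}
\end{equation}
The case $t=0$ is the second claim. Both sides of (\ref{condcov}) are quadratic forms in $f\in\R^N$. Thus, for each $t$, the inequality holds almost surely for all $f$ simultaneously.

\emph{Step 3: the information.} For $\bi=(i_1,\ldots,i_k)$, let
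\[
\pi_t(\bi)=\E[p_T(i_1)\cdots p_T(i_k)\mid\F_t].
\]
This is the conditional law of $(J_1,\ldots,J_k)$ given $\F_t$, and each of its marginals is $p_t$. Every $\pi_t(\bi)$ is a strictly positive bounded martingale in a Brownian filtration. Therefore
\[
\mathrm d\pi_t(\bi)=\pi_t(\bi)\,\beta_t(\bi)\cdot\mathrm dW_t
\]
for predictable processes $\beta(\bi)$. Summing over all indices but the $a$th and comparing with (\ref{filter}), we obtain, for almost every $(t,\omega)$,
\begin{equation}\label{marg}
\sum_{\bi:\,i_a=i}\pi_t(\bi)\beta_t(\bi)=p_t(i)\xi_t(i).
\end{equation}

Let $r_t=\sum_ip_t(i)|\xi_t(i)|^2$, which is at most $d$ by (\ref{white}), and let $\Xi_t(\bi)=\sum_{a=1}^k\xi_t(i_a)$. By (\ref{marg}), and by (\ref{condcov}) applied to the coordinates of $\xi_t$,
\[
\sum_\bi\pi_t(\bi)\,\beta_t(\bi)\cdot\Xi_t(\bi)=kr_t,\qquad
\sum_\bi\pi_t(\bi)\,|\Xi_t(\bi)|^2\leqslant k\big(1+(k-1)\rho_t\big)r_t.
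\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{key}
\sum_\bi\pi_t(\bi)\,|\beta_t(\bi)|^2\geqslant\frac{kr_t}{1+(k-1)\rho_t}.
\end{equation}

Consider the bounded process
\[
\I(\pi_t)=\sum_\bi\pi_t(\bi)\log\pi_t(\bi)-k\sum_ip_t(i)\log p_t(i).
\]
By It\^o's formula, (\ref{key}) and $r_t\leqslant d$, its drift is
\begin{align*}
\frac12\sum_\bi\pi_t(\bi)|\beta_t(\bi)|^2-\frac{kr_t}2
&\geqslant-\frac d2\,\frac{k(k-1)\rho_t}{1+(k-1)\rho_t}\\
&=-d\,(1-\rho_t)\,\ell_k'(\rho_t).
\end{align*}
Since $\dot\rho_t=-(1-\rho_t)$, the last expression is the time derivative of $d\,\ell_k(\rho_t)$. Hence $\I(\pi_t)-d\,\ell_k(\rho_t)$ is a bounded local submartingale, and so a submartingale. It vanishes at time $T$, because $\pi_T=p_T^{\otimes k}$ and $\rho_T=0$. Consequently $\I(\pi_0)\leqslant d\,\ell_k(\rho)$.
\end{proof}

None of these estimates depends on the number or the position of the points, so we may pass to general measures.

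\begin{thm}\label{mehler}
Let $\nu\in\mathcal P_1(\R^d)$ be centred, $\rho\in[0,1)$ and $k\geqslant2$. There is an exchangeable vector $(X_1,\ldots,X_k)$, with law $\pi\in\Pi(\nu,\ldots,\nu)$, such that
\begin{enumerate}
\item $\E[X_2\mid X_1]=\rho X_1$,
\item $0\leqslant\cov[f(X_1),f(X_2)]\leqslant\rho\var[f(X_1)]$ for all $f\in L^2(\nu)$,
\item $\I(\pi)\leqslant d\,\ell_k(\rho)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take increasing finite $\sigma$-algebras $\mathcal G_n$ that generate the Borel sets of $\R^d$. Apply Proposition \ref{finite}, with $\delta=1/n$, to the masses and barycentres of the non-null atoms of $\mathcal G_n$. Given $J_1,\ldots,J_k$, draw each $X_a$ independently from $\nu$ conditioned on atom $J_a$.

The resulting law $\pi^n$ is exchangeable with marginals $\nu$. It has the same information as the law of the indices, so it has the third property. It has the second, because conditioning on $\mathcal G_n$ does not increase the variance of $f$. Moreover, by martingale convergence,
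\[
\E_{\pi^n}\big|\E[X_2\mid X_1]-\rho X_1\big|
\leqslant\tfrac12\sqrt{d/n}+\E_\nu\big|X-\E_\nu[X\mid\mathcal G_n]\big|\longrightarrow0.
\]

The marginals are fixed, so a subsequence of $(\pi^n)$ converges weakly to an exchangeable coupling $\pi$, and the coordinates are uniformly integrable. Thus $\E_\pi[\phi(X_1)(X_2-\rho X_1)]=0$ for all bounded continuous $\phi$, which is the first property. The second passes to the limit for bounded continuous $f$ and extends to $L^2(\nu)$ by density. The third follows from lower semicontinuity.
\end{proof}

\begin{ex}\label{gauss}
The bound cannot be lowered for any $d$, $k$ or $\rho$. Let $\gamma=\mathcal N(0,\Id)$ and $\rho\in(0,1)$. Let $\pi_G\in\Pi(\gamma,\ldots,\gamma)$ be the Gaussian coupling with all cross-covariances equal to $\rho\,\Id$. Then $\I(\pi_G)=d\,\ell_k(\rho)$. Its density $g_G$ with respect to $\gamma^{\otimes k}$ satisfies
\[
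\log g_G=c-c'\sum_a|x_a|^2+\frac{\rho}{(1-\rho)(1+(k-1)\rho)}\sum_{a<b}x_a\cdot x_b
\]
for constants $c,c'$. Suppose that $\pi\in\Pi(\gamma,\ldots,\gamma)$ satisfies $\sum_{a<b}\int x_a\cdot x_b\rd\pi\geqslant\binom k2\rho d$. By (\ref{gibbs}),
\[
\I(\pi)\geqslant\int\log g_G\rd\pi\geqslant\int\log g_G\rd\pi_G=d\,\ell_k(\rho).
\]
The conclusion is strict if the assumed inequality is strict.
\end{ex}

The second property in Theorem \ref{mehler} lets us replace the dimension by the number of positive directions of a quadratic form.

\begin{prop}\label{signature}
Let $Z$ be a centred square-integrable vector in $\R^n$, and let $B$ be a symmetric matrix with $d_+$ positive eigenvalues. For $\rho\in[0,1)$ and $k\geqslant2$, there are exchangeable copies $Z^1,\ldots,Z^k$ of $Z$ whose joint law has information at most $d_+\ell_k(\rho)$, and such that
\begin{equation}
\E[Z^1\cdot BZ^2]\geqslant\rho\,\E[Z\cdot BZ].
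\end{equation}
\end{prop}

\begin{proof}
If $d_+=0$, take independent copies. Otherwise write $B=U^\top U-V^\top V$, where $U$ has $d_+$ rows. Let $(S_1,\ldots,S_k)$ be given by Theorem \ref{mehler} for the law of $UZ$. Given this vector, draw each $Z^a$ independently from the law of $Z$ conditioned on $UZ=S_a$. The information bound follows by data processing.

We have $\E[UZ^1\cdot UZ^2]=\rho\,\E|UZ|^2$. With the centred function $f(s)=\E[VZ\mid UZ=s]$, we also have
\[
\E[VZ^1\cdot VZ^2]=\E[f(S_1)\cdot f(S_2)]\leqslant\rho\,\E|f(S_1)|^2\leqslant\rho\,\E|VZ|^2.
\]
Subtracting proves the claim.
\end{proof}

We can now prove (\ref{main}).

\begin{thm}\label{mart}
Let $\mu,\nu\in\mathcal P_1(\R^d)$ be centred, with $\mu\cx\nu$, and let $\rho\in(0,1)$. Then
\begin{equation}
\Sch(\mu^\rho,\nu)\leqslant\frac d2\log\frac1{1-\rho^2}.
\end{equation}
If $\nu\in\mathcal P_2(\R^d)$, equality holds if and only if $\mu=\nu$ and this measure is Gaussian with invertible covariance.
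\end{thm}

\begin{proof}
Let $\mathcal R_\rho$ be the convex set of laws in $\Pi(\nu,\nu)$ of pairs with $\E[Y\mid X]=\rho X$. Scaling the first coordinate identifies it with $\mathcal M(\nu^\rho,\nu)$ and preserves information.

Let $(X_0,X_1)$ be a martingale with marginals $\mu,\nu$, and let $\pi\in\mathcal R_\rho$. Choose $Y$, conditionally independent of $X_0$ given $X_1$, such that $(X_1,Y)\sim\pi$. Then $\E[Y\mid X_0]=\rho X_0$, so the law of $(\rho X_0,Y)$ belongs to $\mathcal M(\mu^\rho,\nu)$. By the chain rule,
\begin{equation}\label{glue}
\Sch(\mu^\rho,\nu)\leqslant\I(X_0;Y),\qquad
\I(X_0;Y)+\I(X_1;Y\mid X_0)=\I(\pi).
\end{equation}
Taking $\pi$ from Theorem \ref{mehler} proves the inequality. Equality for non-degenerate Gaussian $\mu=\nu$ follows from Example \ref{gauss} after a linear change of variables.

Suppose now that $\nu\in\mathcal P_2(\R^d)$ and that equality holds. Let $\pi$ be the coupling of Theorem \ref{mehler} with $k=2$, and let $g$ be its symmetric density with respect to $\nu\otimes\nu$. By (\ref{glue}), $\pi$ minimises $\I$ over $\mathcal R_\rho$, its information is $d\,\ell(\rho)$, and $\I(X_1;Y\mid X_0)=0$. The last fact gives
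\[
\rho X_1=\E[Y\mid X_0,X_1]=\E[Y\mid X_0]=\rho X_0,
\]
so $\mu=\nu$. Also, $\nu$ is not carried by a proper affine subspace, since the inequality would then hold with a smaller dimension. We show in four steps that $\nu$ is Gaussian.

\emph{Step 1: $g>0$ almost everywhere and $\log g\in L^1(\nu\otimes\nu)$.} Take $\rho'\in(\rho,1)$ and the corresponding coupling $\pi'$ of Theorem \ref{mehler}. The mixture
\[
\bar\pi=\frac\rho{\rho'}\,\pi'+\Big(1-\frac\rho{\rho'}\Big)\,\nu\otimes\nu
\]
belongs to $\mathcal R_\rho$. It has finite information and a density $\bar g\geqslant1-\rho/\rho'$. Proposition \ref{csiszar} gives $\KL(\bar\pi\mid\pi)<\infty$. Hence $g>0$ almost everywhere. The function $\log g=\log\bar g-\log(\bar g/g)$ is integrable under $\bar\pi$, and therefore under $\nu\otimes\nu$.

\emph{Step 2: for some symmetric matrix $B$ and some $q\in L^1(\nu)$,}
\begin{equation}\label{bilinear}
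\log g(x,y)=x\cdot By+q(x)+q(y)\qquad\nu\otimes\nu\text{-a.e.}
\end{equation}
For almost every pair $(x,x')$, define
\[
L(y)=\log\frac{g(x,y)}{g(x',y)},\qquad
w(y)=\frac{\min\{g(x,y),g(x',y)\}}{1+|y|^2+L(y)^2}.
\]
Let $a+b\cdot y$ be the orthogonal projection of $L$ onto the affine functions in $L^2(w\rd\nu)$. Its coefficients are unique and depend measurably on $(x,x')$. Put
\[
h(x,x',y)=\frac{w(y)\,(L(y)-a-b\cdot y)}{1+|a|+|b|},\qquad
\bar h(x,y)=\int h(x,x',y)\rd\nu(x').
\]
The function $h$ is antisymmetric in $(x,x')$ and satisfies $|h|\leqslant\min\{g(x,y),g(x',y)\}$. As a function of $y$, it integrates to zero against $1$ and against $y$ under $\nu$. It follows that $g+s\bar h$ is the density of an element of $\mathcal R_\rho$ for $|s|\leqslant1$.

Since $|\bar h|\leqslant g$ and $g\log g$ is integrable, we may differentiate the information at $s=0$. Minimality and antisymmetry give
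\begin{align*}
0=\int\bar h\log g\rd\nu^{\otimes2}
&=\frac12\int hL\rd\nu^{\otimes3}\\
&=\frac12\int\frac{w\,(L-a-b\cdot y)^2}{1+|a|+|b|}\rd\nu^{\otimes3}.
\end{align*}
So $L$ is affine for almost every $(x,x')$. Fixing a suitable $x'$ and using the symmetry of $g$, we obtain, almost everywhere,
\begin{align*}
\log g(x,y)&=\log g(x',y)+a(x)+b(x)\cdot y\\
&=\log g(x',x)+a(y)+b(y)\cdot x.
\end{align*}
As in the theory of conditionally specified exponential families \cite{AS}, this forces $b$ to be affine. Indeed, choose affinely independent $y_0,\ldots,y_d$ at which the identity holds for almost every $x$. Subtraction shows that each $b(x)\cdot(y_j-y_0)$ is almost everywhere affine in $x$.

Thus $\log g$ is a bilinear form plus a function of $x$ plus a function of $y$. Averaging this expression with its transpose gives (\ref{bilinear}). The integrability of $q$ follows from Step 1 and Fubini's theorem.

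\emph{Step 3: $B$ is positive definite.} Let $\tilde\pi$ be the coupling of Proposition \ref{signature} for $Z\sim\nu$, this matrix $B$ and $k=2$. Then
\[
\int x\cdot By\rd\tilde\pi\geqslant\rho\int x\cdot Bx\rd\nu=\int x\cdot By\rd\pi.
\]
By (\ref{bilinear}) and (\ref{gibbs}),
\[
d\,\ell(\rho)=\int\log g\rd\pi\leqslant\int\log g\rd\tilde\pi\leqslant\I(\tilde\pi)\leqslant d_+\ell(\rho).
\]
Hence $d_+=d$. After the change of variables $x\mapsto B^{1/2}x$, we may assume that $B=\Id$.

\emph{Step 4: identification of $\nu$.} Let $\kappa=\rho/(1+\rho)$, and define
\[
F(z)=\int\e^{z\cdot x-|x|^2/2+q(x)}\rd\nu(x),\qquad
\Psi(z)=\e^{\kappa|z|^2/2}.
\]
Integrating against $\gamma=\mathcal N(0,\Id)$ and using Tonelli's theorem, we find
\begin{gather*}
\int F^2\rd\gamma=\int g\rd\nu^{\otimes2}=1,\qquad
\int\Psi^2\rd\gamma=\Big(\frac{1+\rho}{1-\rho}\Big)^{d/2},\\
\int F\Psi\rd\gamma=(1+\rho)^{d/2}\int\e^{q(x)+\rho|x|^2/2}\rd\nu(x).
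\end{gather*}
By (\ref{bilinear}), $\int(q(x)+\rho|x|^2/2)\rd\nu(x)=\frac12\I(\pi)=\frac d2\ell(\rho)$. Jensen's inequality and the Cauchy--Schwarz inequality therefore give
\[
(1-\rho^2)^{-d/4}\leqslant\int\e^{q(x)+\rho|x|^2/2}\rd\nu(x)\leqslant(1-\rho^2)^{-d/4}.
\]
Both must be equalities. The first makes $q(x)+\rho|x|^2/2$ almost surely constant, so $F$ is finite and continuous. The second makes $F$ proportional to $\Psi$. By uniqueness of Laplace transforms, $\e^{-(1+\rho)|x|^2/2}\rd\nu(x)$ is proportional to $\mathcal N(0,\kappa\,\Id)$. Hence $\nu=\mathcal N\big(0,\frac\rho{1-\rho^2}\Id\big)$.
\end{proof}

\begin{rem}
The construction above can be applied to any prescribed martingale $(X_0,X_1)$. For square-integrable marginals it gives $\E|Y-X_1|^2=2(1-\rho)\E|X_1|^2$. So every martingale coupling is close to a martingale coupling $(\rho X_0,Y)$ with the same terminal law and with information at most $d\,\ell(\rho)$. No irreducibility is required.
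\end{rem}

We return to IB-MOT, with $d=1$ and the time interval $[0,1]$. Let $I_t=(1-t)X_0+tX_1+D_t-tD_1$, where $(D_t)$ is a standard Brownian motion independent of $(X_0,X_1)\sim\pi$. The objective maximised in \cite{KM} is
\begin{equation}
\K_I(\pi)=\E\int_0^1\frac{(X_1-\E[X_1\mid X_0,I_t])^2}{1-t}\rd t.
\end{equation}
It is defined for every square-integrable coupling, martingale or not.

\begin{coro}
Let $\mu,\nu\in\mathcal P_2(\R)$ be centred, with $\mu\cx\nu$, and let $\rho\in(0,1)$. Then
\begin{equation}
0\leqslant\K_I(\mu^\rho\otimes\nu)-\sup_{\pi\in\mathcal M(\mu^\rho,\nu)}\K_I(\pi)\leqslant\log\frac1{1-\rho^2},
\end{equation}
and the upper bound cannot be lowered.
\end{coro}

\begin{proof}
Put $s=t/(1-t)$. Given $X_0$, observing $I_t$ is equivalent to observing $\zeta_s=\sqrt s\,X_1+G$, with $G$ an independent standard normal variable. For square-integrable signals, the identity of Guo, Shamai and Verd\'u \cite{GSV} reads $\I(X_1;\zeta_s)=\frac12\int_0^s\E\var[X_1\mid\zeta_r]\rd r$. We apply it conditionally on $X_0$ and use $\mathrm dt/(1-t)=\mathrm ds/(1+s)$. Tonelli's theorem and the chain rule give
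\[
\K_I(\pi)=2\int_0^\infty\frac{\I(X_1;\zeta_s\mid X_0)}{(1+s)^2}\rd s
=\K_I(\mu^\rho\otimes\nu)-2\int_0^\infty\frac{\I(X_0;\zeta_s)}{(1+s)^2}\rd s.
\]
All terms are finite, since $\I(X_1;\zeta_s)\leqslant\frac12\log(1+s\var[X_1])$. As $0\leqslant\I(X_0;\zeta_s)\leqslant\I(\pi)$, both bounds follow from Theorem \ref{mart}.

For sharpness, take $\mu=\nu=\mathcal N(0,\sigma^2)$. Under any $\pi\in\mathcal M(\mu^\rho,\nu)$, the increment $X_1-X_0$ has variance $v=(1-\rho^2)\sigma^2$. So $\I(X_1;\zeta_s\mid X_0)\leqslant\frac12\log(1+sv)$, and the gap is at least
\[
\int_0^\infty\log\Big(\frac{1+s\sigma^2}{1+sv}\Big)\frac{\mathrm ds}{(1+s)^2}.
\]
This tends to $-\log(1-\rho^2)$ as $\sigma\to\infty$.
\end{proof}

\section{The bound for classical optimal transport}\label{classical}

Let $\mu_1,\ldots,\mu_k\in\mathcal P_2(\R^d)$ be centred. For $\pi\in\Pi(\mu_1,\ldots,\mu_k)$ and $R\in[0,\infty]$, set
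\begin{equation}
\MC(\pi)=\sum_{a<b}\int x_a\cdot x_b\rd\pi,\qquad
\MC_R=\sup\{\MC(\pi):\I(\pi)\leqslant R\}.
\end{equation}
Maximising $\MC$ is the same as minimising the expected value of $\sum_{a<b}|x_a-x_b|^2$. For $k=2$, the number $\MC_\infty$ is the maximal covariance of the two measures.

\begin{thm}\label{ot}
For every $k\geqslant2$ and $\rho\in(0,1)$, we have $\MC_{d\ell_k(\rho)}\geqslant\rho\,\MC_\infty$, with equality for standard Gaussian marginals. In particular, for two marginals and every $R\in(0,\infty)$,
\begin{equation}\label{two}
\MC_R\geqslant\sqrt{1-\e^{-2R/d}}\;\MC_\infty.
\end{equation}
If $\MC_\infty>0$, equality holds in (\ref{two}) if and only if both marginals are Gaussian and the product of their covariance matrices is a positive multiple of the identity.
\end{thm}

\begin{proof}
Let $Z=(Z_1,\ldots,Z_k)$ have law $\pi\in\Pi(\mu_1,\ldots,\mu_k)$. On $(\R^d)^k$, consider the form $z\cdot Bz'=\sum_{a\neq b}z_a\cdot z'_b$. Its eigenvalues are $k-1$, with multiplicity $d$, and $-1$. So $d_+=d$. Take $Z^1,\ldots,Z^k$ from Proposition \ref{signature}, and let $\pi'$ be the law of $(Z^1_1,Z^2_2,\ldots,Z^k_k)$. It has the required marginals, and $\I(\pi')\leqslant d\,\ell_k(\rho)$ by data processing. By exchangeability,
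\[
2\MC(\pi')=\E[Z^1\cdot BZ^2]\geqslant\rho\,\E[Z\cdot BZ]=2\rho\,\MC(\pi).
\]
This proves the inequality. Example \ref{gauss} gives equality for standard Gaussian marginals.

Now let $k=2$, $R=d\,\ell(\rho)$ and $\MC_\infty>0$. Suppose that $\mu_2$ is not a non-degenerate Gaussian measure. By Theorem \ref{mart}, it has a self-coupling with regression coefficient $\rho$ and information less than $R$. Mix this with a small multiple of a coupling from Theorem \ref{mehler} that has a larger coefficient. The result has some coefficient $\rho'>\rho$ and information at most $R$. Attaching it to the second coordinate of an optimal coupling, as in (\ref{glue}), gives $\MC_R\geqslant\rho'\MC_\infty$. The same argument applies to $\mu_1$. So equality in (\ref{two}) requires two non-degenerate Gaussian measures.

For such measures, a change of variables $(x_1,x_2)\mapsto(Ux_1,(U^\top)^{-1}x_2)$ preserves $\MC$ and $\I$ and makes both covariances equal to $\mathrm{diag}(c_1,\ldots,c_d)$. Here the $c_j^2$ are the eigenvalues of the product of the original covariances, and $\MC_\infty=\sum_jc_j$. If the $c_j$ are all equal, Example \ref{gauss} gives equality. Otherwise, use independent Gaussian couplings with correlations $\rho_j$ in the $d$ coordinates. Their covariance is $\sum_jc_j\rho_j$ and their information is $\sum_j\ell(\rho_j)$. The gradients of these two functions at $(\rho,\ldots,\rho)$ are not parallel, so the covariance can be increased at fixed information.
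\end{proof}

Since $\int|x-y|^2\rd\pi=W_2^2(\mu_1,\mu_2)+2(\MC_\infty-\MC(\pi))$, we obtain a bound for the entropic problem (\ref{Keps}).

\begin{coro}
For centred $\mu_1,\mu_2\in\mathcal P_2(\R^d)$ and every $\ee>0$,
\begin{align}
\inf_{\pi\in\Pi(\mu_1,\mu_2)}\K_\ee(\pi)-W_2^2(\mu_1,\mu_2)
&\leqslant\min_{0\leqslant\rho<1}\big\{2(1-\rho)\MC_\infty+\ee d\,\ell(\rho)\big\}\label{entropic}\\
&\leqslant\frac{\ee d}2\Big[1+\log\Big(1+\frac{4\MC_\infty}{\ee d}\Big)\Big].\nonumber
\end{align}
For every $d$ and $\ee$, the bound (\ref{entropic}) is attained by $\mu_1=\mu_2=\mathcal N(0,\sigma^2\Id)$.
\end{coro}

\begin{proof}
The first inequality and its attainment follow from (\ref{two}) and its equality case. For the second, take $1-\rho^2=\ee d/(\ee d+4\MC_\infty)$ and use $1-\rho\leqslant1-\rho^2$.
\end{proof}

The left-hand side of (\ref{entropic}) does not change when the marginals are translated, so the corollary covers all square-integrable pairs.

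We next let $\rho$ tend to one. The limiting inequality is known: it is the entropic form of the Blaschke--Santal\'o inequality, due to Fathi \cite{Fathi}. We include the derivation to show that it is contained in Theorem \ref{mehler}. Below, $\mathrm h$ denotes differential entropy.

\begin{coro}\label{santalo}
Let $X$ be centred and square-integrable in $\R^d$, with finite differential entropy. Let $u\in C^2(\R^d)$ satisfy $c^{-1}\Id\leqslant\nabla^2u\leqslant c\,\Id$ for some $c\geqslant1$. Then
\begin{equation}
\mathrm h(X)+\mathrm h(\nabla u(X))\leqslant\E[X\cdot\nabla u(X)]+d\log(2\pi).
\end{equation}
\end{coro}

\begin{proof}
Let $f$ be the density of $X$, and let $(X,Y)$ be the pair of Theorem \ref{mehler}. Put $\lambda=1/(1-\rho^2)$ and
\[
D(x,y)=u(y)-u(x)-\nabla u(x)\cdot(y-x),\qquad
Z_\lambda(x)=\int\e^{-\lambda D(x,y)}\rd y.
\]
The marginals agree and the regression is linear, so $\E[D(X,Y)]=(1-\rho)\E[X\cdot\nabla u(X)]$. Apply (\ref{gibbs}) with $g(x,y)=\e^{-\lambda D(x,y)}/(Z_\lambda(x)f(y))$. Since $\I(X;Y)\leqslant\frac d2\log\lambda$, we get
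\[
\mathrm h(X)\leqslant\frac{\E[X\cdot\nabla u(X)]}{1+\rho}+\E\log\big(\lambda^{d/2}Z_\lambda(X)\big).
\]
The quantity $\lambda^{d/2}Z_\lambda(x)$ lies between $(2\pi/c)^{d/2}$ and $(2\pi c)^{d/2}$. As $\rho\to1$, it tends to $(2\pi)^{d/2}(\det\nabla^2u(x))^{-1/2}$. The claim follows by dominated convergence and the identity $\mathrm h(\nabla u(X))=\mathrm h(X)+\E\log\det\nabla^2u(X)$.
\end{proof}

\begin{rem}
Let $\varphi$ be smooth, with Hessian bounded above and below by positive multiples of the identity. Suppose that $\e^{-\varphi}$ has barycentre zero, and let $\varphi^*$ be the Legendre transform. By Caffarelli's regularity theory and contraction theorem \cite{Caffarelli}, the Brenier potential between the normalisations of $\e^{-\varphi}$ and $\e^{-\varphi^*}$ is admissible in Corollary \ref{santalo}. Since $x\cdot y\leqslant\varphi(x)+\varphi^*(y)$, we obtain
\[
\int\e^{-\varphi}\rd x\int\e^{-\varphi^*}\rd y\leqslant(2\pi)^d.
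\]
This is the functional Blaschke--Santal\'o inequality \cite{AKM,Lehec} for such $\varphi$. A different stochastic proof, based on time reversal, is given by Courtade, Fathi and Mikulincer \cite{CFM}.
\end{rem}

\section{The bound for empirical measures}\label{empirical}

Let $\mu,\nu\in\mathcal P_1(\R^d)$. Draw $X_1,\ldots,X_N$ from $\mu^{\otimes n}$ and $Y_1,\ldots,Y_N$ from $\nu^{\otimes n}$, all independently. For $x=(x^1,\ldots,x^n)\in(\R^d)^n$, put $\|x\|=\frac1n\sum_{t=1}^n|x^t|$. As in \cite{ACJ} and \cite{KM}, we restore the convex order by moving sample points. The least average displacement of the $X_i$ that achieves this is
\begin{equation}
\Gamma_{n,N}=\min_w\frac1N\sum_{i=1}^N\Big\|X_i-\sum_{j=1}^Nw_{ij}Y_j\Big\|,
\end{equation}
where $w$ ranges over the doubly stochastic matrices. Indeed, by Strassen's theorem, the empirical measure of $N$ points is dominated by that of the $Y_j$ exactly when the points have the form $\sum_jw_{ij}Y_j$.

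For $\pi\in\Pi(\mu,\nu)$ and $R\geqslant0$, define
\begin{equation}
\mathbf D(\pi)=\E_\pi\big|X-\E_\pi[Y\mid X]\big|,\qquad
\Delta(R)=\min\{\mathbf D(\pi):\I(\pi)\leqslant R\}.
\end{equation}
The functional $\mathbf D$ is the supremum of $\int\phi(x)\cdot(y-x)\rd\pi$ over continuous $\phi$ with $|\phi|\leqslant1$. It is therefore convex and weakly lower semicontinuous on $\Pi(\mu,\nu)$, and the minimum is attained. The function $\Delta$ is finite, convex and non-increasing, hence continuous on $(0,\infty)$. It vanishes exactly when $R\geqslant\Sch(\mu,\nu)$.

The next proof adapts the random coding argument of information theory, see \cite{Cuff}. Its rounding step is similar to that of \cite{AWR}.

\begin{prop}\label{sampling}
For all $n$ and $N$, we have $\E[\Gamma_{n,N}]\geqslant\Delta(\frac1n\log N)$. If $n\to\infty$ and $\frac1n\log N\to R\in(0,\infty)$, then
\begin{equation}
\E[\Gamma_{n,N}]\longrightarrow\Delta(R).
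\end{equation}
In particular, the expected cost tends to zero if and only if $R\geqslant\Sch(\mu,\nu)$.
\end{prop}

\begin{proof}
\emph{Lower bound.} Choose an optimal $w$ as a measurable function of the samples. Given the samples, draw a pair of indices $(U,V)$ with probabilities $w_{ij}/N$. Each index on its own is uniform and independent of the samples. So $X_U\sim\mu^{\otimes n}$ and $Y_V\sim\nu^{\otimes n}$. Since $w_{ij}\leqslant1$, every Borel set $E$ satisfies
\[
\mathbb P[(X_U,Y_V)\in E]\leqslant\frac1N\sum_{i,j}\mathbb P[(X_i,Y_j)\in E]
=N\,(\mu^{\otimes n}\otimes\nu^{\otimes n})(E).
\]
Thus $\I(X_U;Y_V)\leqslant\log N$.

Let $\pi^t$ be the law of $(X_U^t,Y_V^t)$. The divergence from a product measure is superadditive, so $\sum_t\I(\pi^t)\leqslant\log N$. The average $\bar\pi=\frac1n\sum_t\pi^t$ therefore has $\I(\bar\pi)\leqslant\frac1n\log N$. By the conditional Jensen inequality and convexity,
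\[
\E[\Gamma_{n,N}]\geqslant\frac1n\sum_t\mathbf D(\pi^t)\geqslant\mathbf D(\bar\pi)\geqslant\Delta\big(\tfrac1n\log N\big).
\]

\emph{Upper bound.} Fix $0<R_0<R_1<R$. Let $\pi$ attain $\Delta(R_0)$, and let $g$ be its density with respect to $\mu\otimes\nu$. Set
\[
G(x,y)=\prod_{t=1}^ng(x^t,y^t),\qquad
a_{ij}=\frac1N\,G(X_i,Y_j)\,\mathbf 1_{\{G(X_i,Y_j)\leqslant\e^{nR_1}\}}.
\]
By the law of large numbers for $\log g$ under $\pi$,
\[
\eta_n:=\pi^{\otimes n}\big(G>\e^{nR_1}\big)+\sqrt{\e^{nR_1}/N}\longrightarrow0.
\]
For every measurable $\phi$ with values in a Euclidean unit ball,
\begin{equation}\label{importance}
\E\Big|\sum_ja_{ij}\phi(Y_j)-\int G(X_i,y)\phi(y)\rd\nu^{\otimes n}(y)\Big|\leqslant\eta_n.
\end{equation}
Here the first term of $\eta_n$ bounds the effect of truncating $G$. The second bounds the sampling error, whose mean square is at most $\e^{nR_1}/N$. Taking $\phi=1$ shows that the row sums $r_i$ of $a$ satisfy $\E|r_i-1|\leqslant\eta_n$. The same argument applies to the column sums $c_j$.

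The matrix $b_{ij}=a_{ij}/(\max\{1,r_i\}\max\{1,c_j\})$ has row and column sums at most one, and
\[
\sum_{i,j}(a_{ij}-b_{ij})\leqslant\sum_i|r_i-1|+\sum_j|c_j-1|.
\]
If $b$ is not yet doubly stochastic, add to it the outer product of its row and column deficits, divided by the total deficit. This gives a doubly stochastic $w\geqslant b$. Since
\[
\sum_{i,j}(w_{ij}-b_{ij})\leqslant\sum_i|r_i-1|+\sum_{i,j}(a_{ij}-b_{ij}),
\]
we have $\E[\frac1N\sum_{i,j}|w_{ij}-a_{ij}|]\leqslant5\eta_n$.

Finally, let $\tau_L(y)=y\mathbf 1_{\{|y|\leqslant L\}}$ and $\theta_L=\int|y-\tau_L(y)|\rd\nu(y)$. Replacing each $Y_j^t$ by $\tau_L(Y_j^t)$ changes the expected cost of $w$ by at most $\theta_L$, because its column sums are one. Replacing $w$ by $a$ then changes it by at most $5L\eta_n$. Apply (\ref{importance}) with $\phi(y)=\tau_L(y^t)/L$, and remove the truncation under $\pi$. This yields
\[
\E[\Gamma_{n,N}]\leqslant\mathbf D(\pi)+2\theta_L+6L\eta_n.
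\]
Let $n\to\infty$, then $L\to\infty$, and then $R_0\to R$.
\end{proof}

Combining Proposition \ref{sampling} with Theorem \ref{mart} gives a sample size that does not depend on the measures.

\begin{coro}
Let $\mu,\nu\in\mathcal P_1(\R^d)$ be centred, with $\mu\cx\nu$, and let $\rho\in(0,1)$. Draw
\begin{equation}
N=\big\lceil(1-\rho^2)^{-nd/2}\big\rceil
\end{equation}
points from each of $(\mu^\rho)^{\otimes n}$ and $\nu^{\otimes n}$. Then $\E[\Gamma_{n,N}]\to0$. If $\nu\in\mathcal P_2(\R^d)$, a strictly smaller exponential rate suffices, except when $\mu=\nu$ is a non-degenerate Gaussian measure. In that case no smaller rate does.
\end{coro}

\section{Conclusion}

A filter whose observation noise follows its own conditional covariance produces, for any probability measure, an exchangeable coupling with linear regression and with no more information than the Gaussian one. As a result, contracting the initial measure by a factor $\rho$ makes every martingale Schr\"odinger problem finite, with value at most $-\frac d2\log(1-\rho^2)$. The Gaussian measures are the only square-integrable extremisers.

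The same coupling gives the sharp comparison between information-constrained and unconstrained quadratic transport, for any number of marginals. Its small-noise limit is the functional Blaschke--Santal\'o inequality.

For product measures, the least information of a martingale coupling is the exponential sampling rate needed to restore the convex order at vanishing cost. The bound therefore identifies the worst such rate. The product structure enters only in the sampling statements, and we do not claim the same sample size for arbitrary high-dimensional laws.

\end{document}
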